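# The Power of Domain Recursion: A Trichotomy for Laminar Theories with Counting Potentials

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain recursion lifts theories on which the standard rules of lifted inference fail, but some of its successes have since been reproduced without it. We ask whether any theory really needs recursion, and how much recursion can compute. We answer both questions for arithmetic algorithms when each individual carries a *counting potential*, a weight that depends on its degree and is read from an input table.

We classify all clausal theories of one binary predicate between two populations that force the rows of the predicate to be nested or disjoint. By a decidable criterion, the partition function either has polynomial-size circuits of constant depth, or is complete for algebraic branching programs, or is complete for VP. The S4 clause falls in the middle case. Hence, unconditionally, no recursion-free arithmetic program evaluates S4 with a counting potential in polynomial time. A six-literal clause that domain recursion lifts falls in the last case, so the rule captures exactly VP under constant-depth reductions. Transitivity with a counting potential is VNP-complete.

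## 1 Introduction

Lifted inference computes the partition function of a relational model by treating interchangeable individuals in groups. The task is usually phrased as weighted first-order model counting (WFOMC), and a theory is *domain-liftable* if its count takes time polynomial in the population sizes [18].

The *domain recursion* rule singles out one individual and reduces the problem to smaller copies of itself. Van den Broeck [18] introduced it for two-variable logic, where it later proved unnecessary [14]. Kazemi, Kimmig, Van den Broeck and Poole [7] revived it by lifting three theories: the S4 clause of Beame et al. [1], symmetric transitivity, and the birthday paradox. They asked which theories the rule lifts, with a dichotomy as the eventual goal. They also asked whether it can be compiled into programs without recursion, as the other rules can [8].

Later work points in both directions. The birthday theory can now be handled by rewriting and interpolation alone [9, 10]. Yet recursion drives recent algorithms for synthesized recurrences [3], ordered domains [15] and bounded treewidth [19]. The failure of one list of rules does not show that recursion is needed, because a new rewriting may remove the obstacle. We know of no earlier lower bound for S4 that holds against all such rewritings.

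We prove one by letting the weight of an individual depend on its degree, as in the counting formulas of Milch et al. [13]. The partition function is then a polynomial in the entries of a weight table, and we determine its algebraic complexity. With such potentials, we obtain the following.

- **Recursion is necessary for S4.** No recursion-free arithmetic program evaluates S4 in polynomial time. Symmetric transitivity and the birthday theory do have such programs.
- **Laminar theories obey a trichotomy.** Consider any clausal theory of one predicate $S(x,y)$ that forces rows to be nested or disjoint. It has a recursion-free program, or is complete for linear recursion (VBP), or is complete for general recursion (VP). It needs recursion exactly when it admits all models of S4.
- **Domain recursion captures VP.** Every family of polynomial degree with polynomial-size arithmetic circuits reduces to one fixed clause that the rule lifts.
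- **Transitivity is VNP-complete**, and #P-hard to evaluate.

The closest classification we know concerns homomorphism polynomials, whose completeness for VBP or VP is governed by the pathwidth and treewidth of a pattern graph [4, 5, 12]. Those polynomials have variables for the edges of a host graph, so the instance can be written into the host. Here there is no host and only one variable per degree, so our reductions must encode computations in cardinalities alone. The unconditional bound combines our reduction for S4 with the theorem of Limaye, Srinivasan and Tavenas [11].

## 2 Background and Notation

A **clausal theory** is a finite set of universally quantified clauses without constants. As in [7], distinct variables over one population denote distinct individuals.

Most of our theories have one predicate $S(x,y)$, with $x$ ranging over $m$ **rows** and $y$ over $n$ **columns**. An interpretation is a **matrix**. We view row $x$ as the set $\{y:S(x,y)\}$, whose size is the **degree** $\deg x$. Different rows may be equal as sets. A **submatrix** is obtained by deleting rows and columns. Submatrices of models are models.

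A matrix is a **chain** if any two rows are nested. It is **laminar** if any two rows are nested or disjoint.

### 2.1 Counting Potentials

For a table $f=(f_0,\dots,f_n)$ of indeterminates, let
$$Z^T_{m,n}(f)=\sum_{I\models T}\ \prod_{x} f_{\deg_I x}.$$
For a predicate $F$ on a single population of size $n$, the atoms are $F(x,y)$ with $x\ne y$, the degree is the out-degree, and we write $Z^T_n$.

Ordinary WFOMC with weights $w,\bar w$ is the case $f_d=w^d\bar w^{\,n-d}$. A general table amounts to one latent variable per row. Give each row a class $k\in\{0,\dots,n\}$ of weight $c_k$, and give each true atom in that row the weight $k$. Then $f_d=\sum_k c_kk^d$, which is an invertible linear change of variables.

### 2.2 Lifted Derivations as Arithmetic Programs

**Definition 1.** A **loop program** fills a fixed number of arrays of polynomial size, one after another. Each entry is a sum or a product of polynomially many table entries, rational constants and entries of *earlier* arrays. The choice of operands and constants may depend arbitrarily on the population sizes.

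Loop programs are exactly the arithmetic circuits of polynomial size and constant depth. They cover the standard lifted rules. Decomposition and lifted decomposition are products, the two forms of case analysis are sums, and unit propagation multiplies by known weights. A finite derivation by these rules is therefore a loop program. It remains one if it also uses Skolemization, inclusion–exclusion, or interpolation in a fixed number of weights.

Recursion lets an array read its own earlier entries. If each entry depends on those entries affinely, we speak of **linear recursion**. This gives the class VBP of polynomial-size algebraic branching programs. Unrestricted recursion, for families of polynomial degree, gives the class VP of polynomial-size circuits.

We say that **domain recursion lifts** $Z^T$ if, together with the standard rules, it yields a finite system of recurrences whose cached evaluation takes polynomially many additions and multiplications. As in the derivation of S4 in [7], fresh unary predicates may be defined along the way.

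### 2.3 Reductions and Known Results

We work over $\mathbb Q$; see [2] for background, including the class VNP. A family $p$ **reduces** to $q$ if $p$ has polynomial-size, constant-depth circuits with oracle gates for members of $q$ of polynomially bounded index. Loop programs, VBP and VP are closed under these reductions. Completeness always refers to them.

We use three published results. Let $\mathrm{IMM}_{w,d}$ be the $(1,1)$ entry of a product of $d$ generic $w\times w$ matrices.

- **(A)** IMM is VBP-complete. The permanent is VNP-complete and #P-hard [2, 16].
- **(B)** Every family in VP has polynomial-size circuits with $O(\log \deg)$ alternating layers of linear combinations and products of fan-in two [17].
- **(C)** For every depth $\Delta$ there is $\delta>0$ such that, for large $w$ and $d=\lfloor(\log w)/100\rfloor$, circuits of depth $\Delta$ for $\mathrm{IMM}_{w,d}$ have size at least $w^{d^\delta}$ [11].

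We also use two standard devices. First, for a polynomial of polynomially bounded degree, any coefficient in a fixed number of its variables is a linear combination of polynomially many evaluations. **Coefficient extraction** is therefore a reduction.

Second, for $R\ge1$ put
$$\sigma_a=a(R+2)^2+a^2\qquad(0\le a\le R+1).\tag{1}$$
For $a<b$, dividing $\sigma_b-\sigma_a$ by $(R+2)^2$ gives quotient $b-a$ and remainder $b^2-a^2$. So these differences are distinct and at least $(R+2)^2$. It follows that $\sigma_a+\sigma_b$ determines the multiset $\{a,b\}$.

## 3 Domain Recursion with Counting Potentials

Lifted case analysis on the atoms of one individual reveals its degree, so domain recursion accommodates potentials naturally. Our central example is the **laminar clause**
$$\mathrm{Lam}:\quad \neg S(x_1,y_1)\vee\neg S(x_2,y_1)\vee\neg S(x_1,y_2)\vee S(x_2,y_2)\vee S(x_1,y_3)\vee\neg S(x_2,y_3).$$
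Its models are the laminar matrices. Its last four literals form the clause S4, whose models are the chains.

**Example 1.** Let $P_{m,n}$ be the total weight of the laminar matrices with no empty row. Let $Q_{m,n}$ be the weight of those that also have no full row. We have $P_{0,0}=1$, and $P_{m,0}=0$ for $m>0$. For $n\ge1$, case analysis on the empty rows and on the full rows gives
$$Z^{\mathrm{Lam}}_{m,n}=\sum_e\binom me f_0^e\,P_{m-e,n},\qquad P_{m,n}=\sum_e\binom me f_n^e\,Q_{m-e,n}.$$
To compute $Q_{m,n}$, single out a column. Either no row contains it, or the largest row containing it has $j<n$ columns. In the second case, apply lifted case analysis to these $j$ columns and to the $i$ rows contained in them. The theory decomposes, and
$$Q_{m,n}=P_{m,n-1}+\sum_{j=1}^{n-1}\sum_{i=1}^m\binom{n-1}{j-1}\binom mi\,(P_{i,j}-Q_{i,j})\,P_{m-i,n-j}.$$
So domain recursion lifts $Z^{\mathrm{Lam}}$, with $O(m^2n^2)$ arithmetic operations.

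## 4 Domain Recursion Cannot Be Compiled Away

The three theories lifted in [7] turn out to be of different kinds.

**S4 Clause.** Here no rewriting into a loop program exists.

**Proposition 1.** *Domain recursion lifts $Z^{\mathrm{S4}}$, and $Z^{\mathrm{S4}}$ is VBP-complete. For every $\Delta$ there is $\delta>0$ such that, for all large $N$, some $Z^{\mathrm{S4}}_{m,n}$ with $m,n\le N$ requires circuits of depth $\Delta$ to have size at least $N^{(\log N)^\delta}$. In particular, $Z^{\mathrm{S4}}$ has no loop program.*

**Symmetric Transitivity and the Birthday Paradox.** For these theories recursion is only a convenience. In the birthday theory we put the potential on the number of people born on each day.

**Proposition 2.** *With counting potentials, symmetric transitivity and the birthday theory have loop programs.*

## 5 A Trichotomy for Laminar Theories

**Definition 2.** A **laminar theory** is a clausal theory with the single predicate $S$ that entails Lam.

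There is no limit on the number of clauses, variables or literals. The class contains S4 and the two at-most-one clauses of the birthday theory taken together.

**Theorem 1.** *Let $T$ be a laminar theory. Exactly one of the following cases applies.*

1. *Some chain is not a model of $T$. Then $Z^T$ has a loop program.*
2. *Every chain is a model of $T$, but some laminar matrix is not. Then $Z^T$ is VBP-complete.*
3. *Every laminar matrix is a model of $T$. Then $Z^T$ is VP-complete.*

*In cases 2 and 3, $Z^T$ has no loop program.*

Membership is decidable without reference to the domain sizes. A theory is laminar exactly when it rejects the $2\times3$ matrix with rows $\{1,2\}$ and $\{1,3\}$. If its clauses have at most $v$ variables, its case is determined by the matrices with at most $v$ rows and columns in total.

Thus S4 is the unique minimal obstruction to recursion-free inference in this class. Adding to S4 any clause that it does not entail removes the need for recursion. Likewise, adding to Lam any clause that it does not entail makes linear recursion sufficient.

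**Corollary 1.** *A polynomial family is in VP if and only if it reduces to $Z^T$ for some theory $T$ such that domain recursion lifts $Z^T$. One can always take $T=\mathrm{Lam}$.*

Suppose some future lifted rule evaluates a partition function with polynomially many additions and multiplications. By the corollary, that function can also be obtained from domain recursion on Lam, with a non-uniform loop program before and after.

## 6 Discussion

Kazemi et al. [7] use the transitivity clause
$$\neg F(x,y)\vee\neg F(y,z)\vee F(x,z)$$
to illustrate theories that domain recursion may speed up without lifting. With a counting potential, this clause is as hard as the permanent.

**Theorem 2.** *For the transitivity clause, $Z_n$ is VNP-complete. Evaluating it, given $n$ in unary and a table of nonnegative rationals, is #P-hard under polynomial-time Turing reductions.*

With potentials, the examples of [7] and the clause Lam therefore occupy four levels.

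| Theory | Complexity |
|---|---|
| Birthday, symmetric transitivity | constant depth |
| S4 | VBP-complete |
| Lam | VP-complete |
| Transitivity | VNP-complete |

The first level is strictly below the others, unconditionally. The remaining separations are equivalent to $\mathrm{VBP}\ne\mathrm{VP}$ and $\mathrm{VP}\ne\mathrm{VNP}$.

These results have three limits.

- **The table is essential.** With only the two ordinary weights, the partition function has polynomially many monomials and so has a non-uniform loop program. Theorem 2 likewise makes no claim about fixed weights. Degree information can create hardness by itself, as it does for graphs with a prescribed degree sequence [20].
- **Loop programs are arithmetic.** They do not divide by, branch on, or inspect the bits of table entries. A recurrence can of course be tabulated by a loop that reads its own array. Proposition 1 shows that this self-reference cannot be removed.
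- **Theorem 1 covers laminar theories only.** We do not classify all clausal theories.

## 7 Conclusion

With counting potentials, domain recursion is strictly stronger than every recursion-free arithmetic method, and up to constant-depth reductions it is as strong as VP. Within the laminar theories, two explicit clauses mark the points where linear recursion and then general recursion come into play. A natural next question is whether the same levels, together with VNP, account for all clausal theories of one binary predicate.

## 8 Proofs of the Theorems, Propositions, and Lemmas

### 8.1 Proof of Proposition 1

Single out a row and apply lifted case analysis to its atoms. Suppose $j$ of them are true. Every other row is equal to it, strictly smaller or strictly larger. The smaller rows form an S4 instance on $j$ columns in which full rows are forbidden. The larger rows form an independent S4 instance on the other columns, with empty rows forbidden and the table shifted by $j$. A subproblem is specified by two sizes, a shift and two flags. There are polynomially many, so domain recursion lifts $Z^{\mathrm{S4}}$.

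S4 admits all chains and rejects two disjoint nonempty rows. It is therefore in case 2 of Theorem 1, whose proof does not use this proposition, and $Z^{\mathrm{S4}}$ is VBP-complete.

For $d\le\log w$, the reduction from $\mathrm{IMM}_{w,d}$ has constant depth, and its size and oracle indices are at most $w^c$ for a constant $c$. Take $w=\lfloor N^{1/c}\rfloor$ and $d=\lfloor(\log w)/100\rfloor$. Suppose all $Z^{\mathrm{S4}}_{m,n}$ with $m,n\le N$ have circuits of depth $\Delta$ and size $s$. Then $\mathrm{IMM}_{w,d}$ has constant-depth circuits of size $w^cs$. By (C), $s\ge w^{d^{\delta'}-c}$ for some $\delta'>0$ depending on $\Delta$. This gives the stated bound. ∎

### 8.2 Proof of Proposition 2

The models of symmetric transitivity are the set partitions. Hence
$$Z_n=n!\,[t^n]\sum_{r=0}^n\frac1{r!}\Big(\sum_{s=1}^n\frac{f_{s-1}^{\,s}\,t^s}{s!}\Big)^r.$$
With $m$ days and $n$ people, each born on exactly one day, the count is
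$$n!\,[t^n]\Big(\sum_{d=0}^n \frac{f_d\,t^d}{d!}\Big)^m.$$
Forbidding shared birthdays sets $f_d=0$ for $d\ge2$. Both expressions are coefficients of constant-depth circuits. ∎

### 8.3 Proof of Theorem 1

**A recurrence for every laminar theory.** A **tree** is a laminar matrix of one of two forms. It is either a *bare column*, with one column and no rows, or it has at least one column, a full row and no empty row.

Every laminar matrix is uniquely a disjoint union of trees together with some empty rows. The trees correspond to its maximal nonempty rows and its uncovered columns. Deleting all full rows from a tree that is not bare leaves a disjoint union of trees, its **children**. There are either at least two children or a single bare one. Conversely, adding full rows to any such union gives a tree with those children.

Fix $v\ge2$, at least the number of variables in every clause of $T$. The **profile** of a matrix is the set of isomorphism types of its submatrices with at most $v$ rows and columns in total. There are finitely many profiles, and the profile determines whether the matrix is a model. Call the profiles of models **legal**.

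The profile of a disjoint union depends only on the number of parts of each profile, capped at $v$. The effect of adding $e$ full rows, or $e$ empty rows, depends only on the old profile and $\min(e,v)$.

For a legal profile $\pi$, let $U_\pi(s,t)$ be the generating function of the trees with that profile. A tree on $i$ labelled rows and $j$ labelled columns contributes its weight times $s^it^j/(i!\,j!)$. Put $E_c(u)=u^c/c!$ for $c<v$, and $E_v(u)=\sum_{i\ge v}u^i/i!$. The bare column has generating function $t$. For every other legal $\pi$,
$$[t^j]U_\pi=\sum_{(e,c)}E_e(sf_j)\ [t^j]\prod_\rho E_{c_\rho}(U_\rho).\tag{2}$$
Here $e\ge1$ is the capped number of full rows and $c_\rho$ is the capped number of children of profile $\rho$. The sum is over the finitely many choices that produce a tree of profile $\pi$. Only legal $\rho$ occur, because children are submatrices. Similarly,
$$\frac{Z^T_{m,n}}{m!\,n!}=[s^mt^n]\sum_{(e,c)}E_e(sf_0)\prod_\rho E_{c_\rho}(U_\rho),\tag{3}$$
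where $e\ge0$ now counts empty rows and the sum is over the choices that produce a legal profile.

We need only the coefficients of $s^it^j$ with $i\le m$ and $j\le n$, so all series can be truncated. By coefficient extraction, the right sides of (2) and (3) are computed in constant depth from the table and the coefficients of the $U_\rho$.

**Upper bound in case 1.** Let $C_h$ be the matrix with $h$ columns and rows $\{1\},\{1,2\},\dots,\{1,\dots,h\}$. Every chain is a submatrix of some $C_h$. To see this, order its rows and columns on one line so that $S(x,y)$ holds exactly when $y$ precedes $x$.

So $T$ rejects some $C_h$. Any $h$ strictly nested nonempty rows contain $C_h$, so every legal tree has height less than $h$. Start from the bare column and apply (2) $h$ times. This gives all the $U_\pi$, and (3) gives $Z^T$, in constant depth.

**Upper bound in case 2.** Let $B_0$ be the bare column. Let $B_{h+1}$ be two disjoint copies of $B_h$ with one full row added. Every laminar matrix is built from bare columns and rows without columns, by disjoint unions and by adding full rows. By induction it is a submatrix of some $B_h$. So $T$ rejects some $B_h$.

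The **rank** of a tree is the largest $r$ such that it contains $B_r$. Legal trees have rank below $h$. Enlarge $v$ so that the profile of a legal tree determines its rank.

A tree of rank $r$ has no child of higher rank. It has at most one child of rank $r$, since two would give $B_{r+1}$. Hence (2), for profiles of rank $r$, is affine in the series of rank $r$. This is the usual linearization by Strahler number, as in [6].

Since $e\ge1$, each coefficient of rank $r$ is an affine combination of coefficients of rank $r$ with fewer rows. The multipliers are computed in constant depth from the table and the series of lower rank. Such a triangular system is an algebraic branching program. VBP is closed under substitution and there are at most $h$ ranks, so $Z^T\in\mathrm{VBP}$.

**Upper bound in case 3.** Here $T$ is equivalent to Lam, and Example 1 applies.

**Lower bounds.** Define
$$\Lambda_n(z)=\sum_{\mathcal F}\prod_{A\in\mathcal F}z_{|A|},$$
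where $\mathcal F$ ranges over the laminar families of distinct nonempty subsets of $\{1,\dots,n\}$. Let $\Gamma_N$ be the same sum over the chains of distinct nonempty proper subsets of $\{1,\dots,N\}$. Explicitly,
$$\frac{\Gamma_N(z)}{N!}=\sum_{0=d_0<d_1<\dots<d_{r+1}=N}\ \prod_{i=1}^r z_{d_i}\prod_{i=0}^r\frac1{(d_{i+1}-d_i)!}.\tag{4}$$

**Lemma 1.** *Let $T$ be a laminar theory and $D\subseteq\{1,\dots,n\}$. Suppose every laminar matrix with $n$ columns and all degrees in $D$ is a model. Then $\Lambda_n$, with $z_d=0$ for $d\notin D$, reduces to $Z^T$.*

**Lemma 2.** *IMM reduces to $\Gamma$.*

**Lemma 3.** *Every family in VP reduces to $\Lambda$.*

In case 3, Lemmas 1 and 3 give VP-hardness.

In case 2, take $n=2N+1$ and $D=\{N+1,\dots,2N\}$. Sets of these sizes pairwise intersect, so a laminar matrix with such degrees is a chain, and Lemma 1 applies. In the restricted $\Lambda_n$, the coefficient of $z_{N+1}$ is
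$$\binom n{N+1}\,\Gamma_N(z_{N+2},\dots,z_{2N}).$$
Lemma 2 and (A) give VBP-hardness.

In both cases IMM reduces to $Z^T$, so (C) excludes a loop program. ∎

### 8.4 Proof of Lemma 1

Set $f_d=0$ for $d\notin D$. Group the models by their family $\mathcal F$ of distinct rows. A model with family $\mathcal F$ is a surjection from the rows onto $\mathcal F$. Therefore, as formal power series,
$$\sum_{m\ge0}\frac{Z^T_{m,n}(f)}{m!}=\sum_{\mathcal F}\prod_{A\in\mathcal F}\big(e^{f_{|A|}}-1\big).$$
Substituting $f_d=\log(1+\tau z_d)$ turns the right side into $\Lambda_n(\tau z)$.

A laminar family of nonempty sets has fewer than $2n$ members. So $\Lambda_n(z)$ is the sum of the coefficients of $\tau^0,\dots,\tau^{2n-1}$. Since $Z^T_{m,n}$ is homogeneous of degree $m$, these coefficients depend only on the terms with $m<2n$ and on the first $2n$ terms of the logarithm. Truncation and coefficient extraction give the reduction. ∎

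### 8.5 Proof of Lemma 2

Formula (4) is a sum over increasing paths from $0$ to $N$. We control its vertex weights, but its edge weights are fixed. We show that the weights of most vertices can be spent to impose arbitrary edge weights between the others.

Let $R=dw^2$, take $\sigma_0,\dots,\sigma_{R+1}$ from (1), and put $N=\sigma_{R+1}$. Call these positions **ports**. Set $z_{\sigma_a}=x_a$ for $1\le a\le R$, and set $z_j=c_j$ at every other position $j$.

For $a<b$, let $K_{ab}(c)$ be the total weight of the paths from $\sigma_a$ to $\sigma_b$ with no port as an inner vertex. The weights of the two endpoints are not included. Then
$$\frac{\Gamma_N}{N!}=\sum_{0=a_0<\dots<a_{r+1}=R+1}\ \prod_{i=1}^r x_{a_i}\prod_{i=0}^rK_{a_ia_{i+1}}(c).\tag{5}$$

**The linear part of $c\mapsto K(c)$ is surjective.** The coefficient of $c_j$ in $K_{ab}$ is
$$\varphi_{ab}(j)=\frac1{(j-\sigma_a)!\,(\sigma_b-j)!}$$
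if $\sigma_a<j<\sigma_b$, and $0$ otherwise. Suppose $\sum_{a<b}\lambda_{ab}\varphi_{ab}(j)=0$ for every $j$ that is not a port. Consider
$$G(u)=\sum_{a<b}\lambda_{ab}\,\frac{u^{\sigma_a}(1+u)^{\sigma_b-\sigma_a}}{(\sigma_b-\sigma_a)!}.$$
By assumption, the coefficient of $u^j$ vanishes unless $j$ is a port. So $G=\sum_{a=0}^{R+1}g_au^{\sigma_a}$ for some numbers $g_a$.

Also, $G$ vanishes at $u=-1$ to order at least $(R+2)^2$. Applying $(u\,\frac{d}{du})^i$ at $u=-1$ gives
$$\sum_a g_a(-1)^{\sigma_a}\sigma_a^{\,i}=0\qquad(0\le i\le R+1).$$
This is a Vandermonde system, so $G=0$. (The argument is Hajós's bound for sparse polynomials.) The summands defining $G$ vanish at $-1$ to the distinct orders $\sigma_b-\sigma_a$, so all $\lambda_{ab}$ are zero. This proves surjectivity.

**Imposing the edge weights.** Let $B=(B_{ab})_{a<b}$ be any rational array. There are power series $c_j(\varepsilon)\in\varepsilon\,\mathbb Q[[\varepsilon]]$ such that
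$$K(c(\varepsilon))=K(0)+\varepsilon\,(B-K(0)).$$
Indeed, the equation at order $\varepsilon^e$ prescribes the image of the $e$-th coefficient vector of $c$ under the linear part, in terms of earlier coefficients. Surjectivity lets us solve it.

After this substitution, (5) is a polynomial in $\varepsilon$ of degree at most $R+1$. Its value at $\varepsilon=1$ is the path sum with edge weights $B$, and this value is the sum of its first $R+2$ coefficients. Truncating each $c_j$ modulo $\varepsilon^{R+2}$ leaves those coefficients unchanged. So the path sum for $B$ reduces to $\Gamma_N$ by coefficient extraction.

Finally, let $x_1,\dots,x_R$ be the entries of the $d$ matrices, listed matrix by matrix. Write $(i,p,q)$ for entry $(p,q)$ of matrix $i$. Put $B_{ab}=1$ on the following edges, and $0$ elsewhere:
$$0\to(1,1,q),\qquad (i,p,q)\to(i+1,q,q'),\qquad (d,p,1)\to R+1.$$
The path sum is $\mathrm{IMM}_{w,d}$, and $N=O(R^3)$. ∎

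### 8.6 Proof of Lemma 3

By (B), we may assume the circuit has levels $0,\dots,L$, each with $W$ gates, where $W$ and $2^L$ are polynomially bounded. The gates $g_{0,u}$ are variables or constants, the output is $g_{L,1}$, and
$$g_{\ell,v}=\sum_{u\le u'}\beta_{\ell}(u,u',v)\,g_{\ell-1,u}\,g_{\ell-1,u'}$$
with rational $\beta_\ell$. To reach this form, keep a gate equal to $1$ on each level and use it to carry values upward.

**Step 1: sizes can act as vectors.** Let $M\ge2$. For $a\in\{1,\dots,M-1\}^4$, write $\langle a\rangle=\sum_{i=0}^3a_iM^i$. Fix such a vector $\nu$ and let $n=\langle\nu\rangle$.

We give nonzero weight only to sets of two sorts. **Blocks** of order $i\in\{1,2,3\}$ have size $M^i$ and weight $\tau_i$. **Nodes** have a size $\langle a\rangle$, and we call $a$ their **type**. Every node is larger than every block. Extract the coefficient of $\prod_i\tau_i^{\lfloor n/M^i\rfloor}$ from $\Lambda_n$.

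In a family that contributes, the blocks of order $i$ are disjoint and miss fewer than $M^i$ columns. Each of them is contained in, or disjoint from, any larger member $A$. So $A$ contains exactly $\lfloor|A|/M^i\rfloor$ of them. In particular, a block of order $i+1$ is a union of $M$ blocks of order $i$.

Regard single columns as blocks of order $0$, and call the maximal blocks **beads**. The columns are partitioned into beads, with $\nu_i$ beads of order $i$. A node of type $a$ is a union of beads, with $a_i$ of order $i$.

Conversely, any laminar family of such unions can be added to the blocks. Up to a positive constant factor, the extracted coefficient is therefore the weighted sum over laminar families of sets of beads. The weight of a set is ours to choose as a function of its type.

**Step 2: the types.** Take $\sigma_1<\dots<\sigma_W$ from (1), and put
$$H=\sigma_W,\qquad K=9\cdot2^LH,\qquad M=2^{L+2}K,\qquad b_\ell=2^\ell K-2H.$$
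Note that $b_\ell=2b_{\ell-1}+2H$.

For odd $\ell$, the **gate type** $(\ell,v)$ is
$$(b_\ell,\ \ b_\ell,\ \ b_\ell+\sigma_v,\ \ b_\ell+H-\sigma_v).$$
For $u\le u'$, the **mixer type** $(\ell,u,u',v)$ is
$$(2b_{\ell-1}+\sigma_u+\sigma_{u'},\ \ 2b_{\ell-1}+2H-\sigma_u-\sigma_{u'},\ \ b_\ell+\sigma_v,\ \ b_\ell+H-\sigma_v).$$
For even $\ell$, exchange the first two coordinates with the last two. Level $0$ has gate types only.

Let $\nu$ be the gate type $(L,1)$, and give all other types weight zero. The listed types are distinct, their coordinates lie between $1$ and $M-1$, and $n<M^4$ is polynomially bounded.

**Step 3: the largest families are binary trees.** A gate of level $\ell$ has $2^{\ell+2}K-7H$ beads. A mixer of level $\ell$ has $2^{\ell+2}K-9H$. Say that two nodes are of the same *kind* if they are both gates or both mixers of one level. Distinct nodes of one kind have equally many beads, so they are disjoint.

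There are at most $2^{L-\ell}$ nodes of each kind at level $\ell$, because
$$(2^{L-\ell}+1)(2^{\ell+2}K-9H)\ge 2^{L+2}K+4K-2K$$
exceeds the total number of beads. Multiply all node weights by one more variable, and extract the families whose number of nodes is the sum of these bounds. In such a family every kind attains its bound.

The nodes of any one kind then miss fewer than $K$ beads, while every node has more than $K$ beads. So every node meets a node of the next larger kind, and lies inside it. A gate of level $\ell$ has room for only one mixer of level $\ell$. A mixer of level $\ell$ has room for only two gates of level $\ell-1$. By counting, each gate above level $0$ contains exactly one such mixer, and each mixer contains exactly two such gates. The gate of level $L$ is the whole ground set.

**Step 4: the tree evaluates the circuit.** Let $\ell$ be odd; the even case is symmetric. Consider a mixer of level $\ell$. Its first two coordinates sum to $4b_{\ell-1}+2H$, which is also the total for the two gates inside it. Containment is monotone in each coordinate, so the mixer's first coordinate equals the sum of theirs. As $\sigma_u+\sigma_{u'}$ determines $\{u,u'\}$, a mixer of type $(\ell,u,u',v)$ contains gates of types $(\ell-1,u)$ and $(\ell-1,u')$.

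Likewise, the last two coordinates of a gate and of its mixer have the same sum. They therefore agree, and the two nodes have the same index $v$. Conversely, all these containments are possible, since the required coordinatewise inequalities hold.

Let $\kappa_\ell(u,u',v)>0$ be the number of ways to choose such a mixer and its two gates inside a fixed set of gate type $(\ell,v)$. Assign the weights as follows.

- The gate type $(0,u)$ has weight $g_{0,u}$.
- Every other gate type has weight $1$.
- The mixer type $(\ell,u,u',v)$ has weight $\beta_\ell(u,u',v)/\kappa_\ell(u,u',v)$.

By induction on $\ell$, the trees rooted at a fixed set of gate type $(\ell,v)$ have total weight $g_{\ell,v}$. So the extracted coefficient is a positive constant times $g_{L,1}$. We extracted coefficients in only four variables, so this is a reduction. ∎

### 8.7 Proof of Corollary 1

A cached evaluation with polynomially many additions and multiplications is a circuit of polynomial size, and $Z^T$ has polynomial degree. So $Z^T\in\mathrm{VP}$ whenever domain recursion lifts it, and VP is closed under our reductions. The converse follows from Example 1 and case 3 of Theorem 1. ∎

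### 8.8 Proof of Theorem 2

**Membership.** Let $\delta_d$ be the polynomial of degree at most $n-1$ that is $1$ at $d$ and $0$ elsewhere on $\{0,\dots,n-1\}$. Then $Z_n$ is the sum, over all $0/1$ values of the variables $e_{xy}$, of
$$\prod_{x,y,z\text{ distinct}}\big(1-e_{xy}e_{yz}(1-e_{xz})\big)\ \prod_x\sum_d f_d\,\delta_d\Big(\sum_{y\ne x} e_{xy}\Big).$$
This polynomial is in VP, so $Z_n$ is in VNP.

For hardness, view a model as a preorder, with down-sets $D(x)=\{x\}\cup\{y:F(x,y)\}$. Call $|D(x)|$ the **size** of $x$; its weight is $f_{|D(x)|-1}$. A **class** is a maximal set of individuals with the same down-set. Down-sets are unions of classes. A member of $D(x)$ outside the class of $x$ has smaller size than $x$.

**Step 1: a rigid family of preorders.** Fix integers $k\ge2$, $N\ge1$, $0\le E\le k$ and $b\ge1$. Put
$$M=(N+2)(k+2)(b+1),\qquad n=kM^3+NM^2+EM+b.$$
Give nonzero weight only to the following sizes.

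| Kind | Size | Number of individuals |
|---|---|---|
| root | $M^3$ | $kM^3$ |
| leaf | $M^3+M^2$ | $NM^2$ |
| flag | $M^3+M$ | $EM$ |
| probe | $\rho M^3+jM^2+eM+1$, with $\rho\in\{1,2\}$, $0\le j\le N$, $0\le e\le E$ | $b$ |

Give the first three sizes three fresh variables as weights, and impose the last column by coefficient extraction.

Roots have the least size, so they form $k$ classes of $M^3$ individuals with nothing below them. There are fewer than $M^3$ other individuals. So the down-set of a leaf or flag contains exactly one root class.

Besides that root class and its own class, the down-set of a leaf contains only flags and probes. There are $\mu=EM+b$ of these in all. A leaf class therefore has between $M^2-\mu$ and $M^2$ members. Since $(N+1)\mu<M^2$, there cannot be $N+1$ leaf classes. So there are exactly $N$, each with $M^2$ members and only a root class below it.

No leaf lies below a flag. The same argument, using $(E+1)b<M$, shows that there are exactly $E$ flag classes. Each has $M$ members and only a root class below it.

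All these classes have cardinality divisible by $M$. The size of a probe is $1$ modulo $M$, and $b<M$, so a probe has no other probe in its down-set. It lies above $\rho$ root classes, together with $j$ leaf classes and $e$ flag classes attached to them. Conversely, every such configuration is a preorder of the required kind.

**Step 2: what the probes measure.** Let $g_1,g_2$ be arbitrary tables on $\{0,\dots,N\}\times\{0,\dots,E\}$. By binomial inversion, there are tables $\hat g_\rho$, linear in $g_\rho$, with
$$\sum_{j,e}\binom pj\binom qe\,\hat g_\rho(j,e)=g_\rho(p,q).$$
Give the probe size with parameters $(\rho,j,e)$ the weight $\hat g_\rho(j,e)$.

Suppose root class $a$ carries $n_a$ leaf classes and $e_a$ flag classes. The total weight of the choices for one probe is
$$\Phi=\sum_a g_1(n_a,e_a)+\sum_{a<a'}g_2(n_a+n_{a'},\,e_a+e_{a'}).$$
The probes choose independently. So the extracted coefficient is $n!/\big(k!\,(M^3)!^k\,(M^2)!^N\,M!^E\,b!\big)$ times
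$$\Omega(E,b)=\sum_{\substack{n_1+\dots+n_k=N\\ e_1+\dots+e_k=E}}\frac{\Phi^b}{\prod_a n_a!\,e_a!}.$$

**Step 3: encoding perfect matchings.** Let $k$ be even. Take $\sigma_1,\dots,\sigma_k$ from (1) and put $N=\sum_i\sigma_i$. Define the tables as follows.

- $g_1(p,q)=0$ if $p$ is one of the $\sigma_i$ and $q\le1$. Otherwise $g_1(p,q)=\tau$.
- $g_2(p,q)=\tau$ if $p=2\sigma_i$ for some $i$.
- $g_2(p,q)=(-1)^qx_{ij}$ if $p=\sigma_i+\sigma_j$ with $i<j$.
- $g_2(p,q)=0$ otherwise.

Then $\Phi=\tau P+V$, where $V$ is linear in the $x_{ij}$ and $P$ is an integer between $0$ and $J=k+\binom k2$. Moreover, $P=0$ exactly when $(n_1,\dots,n_k)$ is a permutation of $(\sigma_1,\dots,\sigma_k)$ and every $e_a\le1$.

Write $\prod_{i=1}^J(1-u/i)=\sum_r\pi_ru^r$. This polynomial is $1$ at $0$ and vanishes on $\{1,\dots,J\}$. The coefficient of $\tau^r$ in $\Phi^{r+k/2}$ is $\binom{r+k/2}{r}P^rV^{k/2}$. So the combination
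$$\sum_{E=0}^k(-1)^E\sum_{r=0}^J\frac{\pi_r}{\binom{r+k/2}{r}}\ [\tau^r]\,\Omega(E,r+k/2)$$
keeps exactly the configurations with $P=0$, each with the factor $(-1)^EV^{k/2}$.

In such a configuration, let $\epsilon_i=(-1)^{e_a}$ for the root class $a$ with $n_a=\sigma_i$. The combination equals
$$\frac{k!}{\prod_i\sigma_i!}\sum_{\epsilon\in\{\pm1\}^k}\ \prod_i\epsilon_i\ \Big(\sum_{i<j}\epsilon_i\epsilon_jx_{ij}\Big)^{k/2}.$$
The sum over signs keeps only those products of $k/2$ edges in which every vertex has odd degree. These are the perfect matchings. So the sum is $2^k(k/2)!$ times the perfect matching polynomial, and restricting to a bipartite graph gives the permanent.

All parameters are polynomial in $k$, so this is a reduction, and $Z_n$ is VNP-hard by (A). All constants are computable in polynomial time, so evaluation on rational tables is #P-hard. Finally, $Z_n(f+t\mathbf 1)$ has degree at most $n$ in $t$. It is determined by $n+1$ values of $t$ large enough to make the table nonnegative. ∎
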